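\documentclass[11pt,letterpaper]{article}

\usepackage{amssymb}
\usepackage{amsmath}
\usepackage[margin=1in]{geometry}

\allowdisplaybreaks

\newtheorem{cor}{Corollary}
\newtheorem{defin}{Definition}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{theo}{Theorem}

\newcommand{\Zr}{Z^{\mathrm{rob}}}

\begin{document}

\title{\textsc{Strong Rationalizability and Strategic Stability in Games with and without Unawareness}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Take a finite game with perfect recall and no chance moves, and give the players private types with heterogeneous beliefs and payoffs uniformly close to the given ones. We show that the outcomes supported by Kohlberg--Mertens stability in some such type space are exactly the strongly (extensive-form) rationalizable outcomes. For generic payoffs, they are also exactly the outcomes that survive ordinary iterated strict dominance in every small perturbation of the normal form. Both characterizations extend to dynamic games with unawareness in which every exposed information set lies on a strongly rationalizable path. An information set is exposed if a player can be called to choose there although the play in the tree she perceives does not reach it. Without this proviso both can fail: in an open set of perfect-information games with one hidden action, forward and backward induction yield different outcomes and no outcome is stable. When payoffs may depend on the tree, a game form has no exposed information set if and only if the outcomes of iterated conditional dominance are order independent for all payoffs.

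\bigskip

\noindent \textbf{JEL-Classifications: } C72, D83.
\end{abstract}

\newpage

\section{Introduction}

Game theory has two main accounts of forward induction. Strong rationalizability, also known as extensive-form rationalizability, describes how players revise their beliefs along the tree (Pearce, 1984, Battigalli, 1997, Battigalli and Siniscalchi, 2002). Strategic stability looks only at the normal form and asks which equilibrium predictions survive all small perturbations (Kohlberg and Mertens, 1986). The first account was carried over to dynamic games with unawareness by Heifetz, Meier, and Schipper (2013). Schipper (2026) characterizes it in those games by iterated conditional dominance, extending Shimoji and Watson (1998). He also asks whether the thesis of Kohlberg and Mertens, that the normal form suffices for strategic analysis, remains tenable under unawareness. We approach this question by determining how the two accounts are related. To our knowledge, the answer is new already for standard games, that is, games without unawareness.

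One direction is familiar. In generic standard games, stable outcomes survive iterated admissibility and are therefore strongly rationalizable (Kohlberg and Mertens, 1986, Shimoji, 2004; see also Reny, 1992, and Catonini, 2019). The converse fails in a fixed game, since rationalizable beliefs need not be correct. For static games, Brandenburger and Dekel (1987) showed how to close such a gap: rationalizability is what equilibrium predicts when the analyst does not know the type space. In dynamic games, versions of perfect Bayesian equilibrium lead in the same way to weak rationalizability (Battigalli and Siniscalchi, 2003) and to backwards rationalizability (Penta, 2015). Neither embodies forward induction. Battigalli and Catonini (2026) show that strong rationalizability covers the path predictions of forward-induction reasoning across restrictions on hierarchies of exogenous beliefs, but the concept applied under each restriction is again a form of rationalizability. We know of no earlier result that identifies an equilibrium concept whose predictions across type spaces are those of strong rationalizability.

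We show that strategic stability is such a concept. Fix a finite standard game with perfect recall and no chance moves. Consider finite type spaces in which beliefs need not come from a common prior and each type's payoffs at terminal nodes are within $\delta$ of the given ones. For every small $\delta>0$, a terminal node has positive probability in a stable outcome distribution of some such type space if and only if it is strongly rationalizable (Theorem~\ref{stability}). The given payoffs need not be generic. A single type space supports all strongly rationalizable outcomes at once, and it does not matter whether stability is understood in the sense of Kohlberg and Mertens, in the sense of Mertens (1989), or as robustness to payoff perturbations.

The same argument yields a characterization that mentions neither equilibrium nor information sets. In a generic standard game, an outcome is strongly rationalizable if and only if it survives ordinary iterated strict dominance in every sufficiently small perturbation of the normal form (Theorem~\ref{robust}). Thus forward induction selects the outcomes that no small cost of adopting one plan rather than another can rule out. This is a different exercise from those of Dekel and Fudenberg (1990) and Piermont and Zuazo-Garin (2021), who study doubts or disagreements about possibly large differences in payoffs. Our perturbations are uniformly small, and we ask what survives all of them.

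Under unawareness, there is an obstacle. Different ways of reasoning may agree on the path of play and disagree off it. In a standard game such disagreement is never observed. A more aware player, however, can lead her opponent to an information set that is off the path in the tree the opponent perceives. We call an information set \emph{exposed} if this can happen. Both characterizations hold in any game with unawareness in which every exposed information set lies on some strongly rationalizable path. So does the order independence of outcomes that Chen and Micali (2013) proved for standard games (Corollary~\ref{order}). Without the proviso all three can fail, as can the theorem of Battigalli (1997) that forward induction leads to the backward induction outcome (Proposition~\ref{failure}). If payoffs may depend on the tree, the absence of exposed information sets is necessary and sufficient for a game form to have order independent outcomes for all payoffs, and likewise for it to satisfy the normal-form characterization for almost all payoffs (Theorem~\ref{dichotomy}).

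The proofs build on several known ideas. Using surviving strategies as types is due to Brandenburger and Dekel (1987). Our finiteness lemma adapts Kreps and Wilson (1982) and Govindan and Wilson (2001). The index of equilibrium components was developed by Ritzberger (1994). Corollary~\ref{order} and the generic case of Theorem~\ref{robust} are close in spirit to the order independence results of Marx and Swinkels (1997), although we do not use them. The main new step is to show that the strategies surviving conditional dominance generate, in a suitable type space, an isolated equilibrium outcome of index one.

Section~\ref{Example} contains an example and Section~\ref{Model} the model. Sections~\ref{Stability} and~\ref{Robust} state the two characterizations, and Section~\ref{Exposure} studies their limits under unawareness. Most proofs are in the appendix.

\section{Introductory Example\label{Example}}

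The following game $T'$ is a version of an example of Reny (1992). Ann's payoff is listed first.
\[
\begin{array}{ccccccccc}
\mbox{Ann} & \stackrel{C}{\longrightarrow} & \mbox{Bob} & \stackrel{C}{\longrightarrow} & \mbox{Ann} & \stackrel{C}{\longrightarrow} & \mbox{Bob} & \stackrel{C}{\longrightarrow} & z_5:(4,3)\\[2pt]
\downarrow{\scriptstyle D} && \downarrow{\scriptstyle D} && \downarrow{\scriptstyle D} && \downarrow{\scriptstyle D} &&\\[2pt]
z_1:(3,0) && z_2:(1,2) && z_3:(2,1) && z_4:(0,4) &&
\end{array}
\]
Each player has the plans $D$, $CD$, and $CC$. Strong rationalizability first removes Ann's $CD$ and Bob's $CC$. If Bob gets to move, he then infers that Ann plays $CC$. The second round therefore removes his $D$, along with Ann's $CC$. What remains is $(D,CD)$.

Backward induction removes, in turn, Bob's $CC$, Ann's $CC$, Bob's $CD$, and Ann's $CD$. Each of these is also conditionally strictly dominated when it is removed. What remains is $(D,D)$.

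Either result can be obtained in the normal form by plain strict dominance. It suffices to add to each plan a tiny bonus that grows with the number of rounds it survives. Bob's strategy thus depends on arbitrarily small details of the payoffs. The outcome $z_1$ is the same in both cases.

Now let the objective tree $T$ contain one more action. At her second node Ann can play $U$, which ends the game at $z_6$ with payoffs $(5,-1)$. Ann is aware of $U$. Bob is not, so his information sets at the nodes of $T$ lie in $T'$. There are three decision makers: Bob, the Ann of $T'$ whom Bob imagines, and the aware Ann of $T$.

The analysis of $T'$ is unchanged, and the aware Ann can discard $CD$ and $CC$ in favor of $CU$. Her first move now depends on what Bob does off the path of $T'$. Under strong rationalizability Bob plays $CD$, so she plays $CU$ and the outcome in $T$ is $z_6$. Under backward induction Bob plays $D$, so she plays $D$ and the outcome in $T$ is $z_1$. All comparisons are strict, so the disagreement persists for nearby payoffs.

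\section{Dynamic Games with Unawareness\label{Model}}

We use the model of Heifetz, Meier, and Schipper (2013). There is a finite set of players $I$ and a finite objective tree, possibly with simultaneous moves. There are no chance moves, but nature may be included as a player with constant payoffs. A family $\mathbf T$ of subtrees, containing the objective tree, represents the possible views of the game. Copies of a node in different trees count as different nodes. The game is \emph{standard} if there is only one tree.

Let $Z^T$ be the set of terminal nodes of $T$. An \emph{outcome} is an element of $Z=\bigcup_T Z^T$. Player $i$ has payoffs $u_i^T\in\mathbb R^{Z^T}$. Heifetz, Meier, and Schipper require copies of a terminal node to carry the same payoffs. We call such payoffs \emph{tree-independent}, and we permit but do not impose this property. A \emph{game form} is a game without its payoffs.

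At each node $n$ where player $i$ is active, she has an information set $h=\pi_i(n)$ with actions $A_h$. It lies in a tree $T_h$ that may be smaller than the tree containing $n$. Let $H_i$ be the collection of her information sets. By perfect recall, $h$ determines the \emph{record} $E(h)$, which is the sequence of pairs of her information sets and actions on the way to $n$. Appendix~\ref{properties} lists our assumptions.

A strategy is an element of $S_i=\prod_{h\in H_i}A_h$. A profile $s\in S=\prod_i S_i$ generates one path in each tree $T$, on which player $i$ takes action $s_i(\pi_i(n))$ at $n$. The path ends at a node $\zeta^T(s)$. For $Y\subseteq S$ let $\zeta(Y)=\{\zeta^T(s):s\in Y,\ T\in\mathbf T\}$. We say that $h\in H_i$ \emph{occurs} under $s$ if one of these paths contains a node $n$ with $\pi_i(n)=h$. We say that $s$ \emph{reaches} $h$ if the path in $T_h$ does.\footnote{Foo and Schipper (2026) draw a similar distinction in their study of Kuhn's theorem.}

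A strategy $s_i$ \emph{allows} $h$ if $s_i(h')=c$ for every pair $(h',c)$ in $E(h)$ with $h'\in H_i$. For a product set $Y$, let $Y_i(h)$ consist of the strategies in $Y_i$ that allow $h$. Let $Y_{-i}(h)$ consist of the $r\in Y_{-i}$ such that $(s_i,r)$ reaches $h$ for some $s_i\in S_i$.

\begin{defin}[Conditional Strict Dominance]\label{CSD}
A strategy $s_i\in Y_i$ is \emph{conditionally strictly dominated in} $Y$ if there are $h\in H_i$ with $s_i\in Y_i(h)$ and $Y_{-i}(h)\neq\emptyset$, and $\sigma\in\Delta(Y_i(h))$, such that $\sigma$ gives player $i$ a strictly higher expected payoff in $T_h$ than $s_i$ against every $r\in Y_{-i}(h)$.
\end{defin}

Let $S^0=S$, and obtain $S^{k+1}$ by removing all strategies that are conditionally strictly dominated in $S^k$. The limit $S^\infty$ is the set of \emph{strongly rationalizable} profiles (Shimoji and Watson, 1998, Schipper, 2026, Theorem 1). We take this characterization as our definition and write
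\[
Z^*=\zeta(S^\infty)
\]
for the set of strongly rationalizable outcomes.

\begin{defin}[Exposure]
An information set with at least two actions is \emph{exposed} if it occurs under some profile that does not reach it. A game is \emph{covered} if every exposed information set is reached by some strongly rationalizable profile.
\end{defin}

Information sets in the objective tree are never exposed. Hence \emph{every standard game is covered}. So is every game whose other trees are one-shot simultaneous-move games, such as the introductory example of Schipper (2026). In Section~\ref{Example}, Bob's information sets are exposed and the game is not covered.

\subsection{Associated Normal Form}

Following Halpern and R\^ego (2014), we split each player according to her awareness. An \emph{agent} is a pair $a=(i,T)$ such that the set $H_a$ of $i$'s information sets lying in $T$ is nonempty. Let $S_a=\prod_{h\in H_a}A_h$, so that $S=\prod_a S_a$. Write $T_a=T$, $Z_a=Z^T$, $\zeta_a=\zeta^T$, and $u_a=u_i^T$. For $v\in\mathbb R^{Z_a}$ we abbreviate $v(\zeta_a(s))$ by $v(s)$, and we extend this by expectation to mixed strategies and to \emph{conjectures} $\mu\in\Delta(S_{-a})$. All norms are maximum norms.

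The \emph{associated normal form} is the game among agents with strategy sets $S_a$ and payoffs $u_a(s)$. For a standard game the agents are the players, and this is the usual normal form.

The notation above and Definition~\ref{CSD} apply to agents, with $a$ in place of $i$. An \emph{elimination sequence} is a sequence of product sets $S=Y^0\supseteq\dots\supseteq Y^m$ such that every strategy in $Y_a^k\setminus Y_a^{k+1}$ is conditionally strictly dominated in $Y^k$. It is \emph{complete} if no strategy is conditionally strictly dominated in $Y^m$. Splitting the players does not change the outcomes.

\begin{lem}\label{agents}
The complete elimination sequence that removes all conditionally strictly dominated strategies of all agents in each round satisfies $\zeta(Y^m)=Z^*$.
\end{lem}

\section{Strong Rationalizability and Strategic Stability\label{Stability}}

We now give the agents private information that has little effect on their payoffs.

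\begin{defin}[Elaboration]
A \emph{$\delta$-elaboration} specifies a finite nonempty set of types $\Theta_a$ for each agent $a$. Each type $\theta\in\Theta_a$ has a full-support belief $p_\theta\in\Delta(\Theta_{-a})$ and payoffs $v_\theta\in\mathbb R^{Z_a}$ with $\|v_\theta-u_a\|\le\delta$.
\end{defin}

We regard an elaboration as a finite normal-form game whose players are the types.\footnote{The payoff of agent $(i,T)$ depends only on agents whose trees are contained in $T$. Her beliefs about agents she cannot conceive of therefore play no role.} Its space of mixed profiles is $X=\prod_a\prod_{\theta\in\Theta_a}\Delta(S_a)$. At $x\in X$, type $\theta\in\Theta_a$ has the conjecture
\[
\mu_\theta(x)=\sum_{\omega\in\Theta_{-a}}p_\theta(\omega)\bigotimes_{b\neq a}x_{\omega_b}
\]
and the payoff $v_\theta(x_\theta,\mu_\theta(x))$. For a profile of types $\omega\in\prod_a\Theta_a$ and $z\in Z^T$, let $Q_\omega(z)$ be the probability that $\zeta^T(s)=z$ when $s$ is drawn from $\bigotimes_a x_{\omega_a}$. The array $Q(x)$ of these numbers is the \emph{outcome distribution} of $x$. Its \emph{support} is the set of $z$ with $Q_\omega(z)>0$ for some $\omega$.

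An \emph{$\varepsilon$-tremble} of an elaboration restricts profiles to satisfy $x_\theta(s)\ge\tau_\theta(s)$, for given numbers $\tau_\theta(s)\in(0,\varepsilon]$.

\begin{defin}[Stability]
An outcome distribution $Q$ is \emph{stable} if for every $\eta>0$ there is $\varepsilon>0$ such that every $\varepsilon$-tremble has a Nash equilibrium $x$ with $\|Q(x)-Q\|<\eta$. It is \emph{essential} if the same holds with the $\varepsilon$-trembles replaced by all games whose normal-form payoffs are within $\varepsilon$ of those of the elaboration.
\end{defin}

Stability of $Q$ says that $Q$ is the common outcome distribution of a stable set of Kohlberg and Mertens (1986). Essentiality goes back to Wu and Jiang (1962). It implies stability, because an affine change of variables turns a tremble into a small payoff perturbation.

The following is our main result. The constant $\bar\delta>0$ depends only on the game and is defined in Lemma~\ref{margin}.

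\begin{theo}\label{stability}
Consider a finite dynamic game with unawareness and let $0<\delta\le\bar\delta$.
\begin{itemize}
\item[(i)] The support of every stable outcome distribution of every $\delta$-elaboration is contained in $\zeta(Y^m)$ for every elimination sequence, and in particular in $Z^*$.
\item[(ii)] If the game is covered, some $\delta$-elaboration has an essential outcome distribution with support $Z^*$. The equilibria inducing it form a union of components with total index $+1$.
\end{itemize}
Consequently, in a covered game, and so in every standard game, an outcome is strongly rationalizable if and only if it lies in the support of a stable outcome distribution of some $\delta$-elaboration.
\end{theo}

The elaboration in (ii) is not a knife-edge case. With its types and beliefs held fixed, the conclusion holds for almost all payoffs in an open set. Moreover, a component of nonzero index contains a stable set in the sense of Mertens (1989), by Demichelis and Ritzberger (2003), and such a set is robust to all trembles. The theorem is therefore unchanged if stability is read in that sense.

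Our proof of (ii) uses $\delta>0$ to isolate the outcome distribution among those of equilibria. We do not know whether one can take $\delta=0$ when the payoffs of the game are generic.

\section{Strong Rationalizability and Robust Rationalizability\label{Robust}}

A \emph{perturbation} of the associated normal form is a family $g=(g_a)$ of functions $g_a:S\to\mathbb R$. It may, for instance, assign a cost to each plan. Given $g$ and $\delta\ge0$, let $R_a^0=S_a$ and
\[
R_a^{k+1}=\left\{s_a\in S_a:\begin{array}{l} s_a \mbox{ maximizes } v(\cdot,\mu)+g_a(\cdot,\mu) \mbox{ over } S_a\\ \mbox{for some } \mu\in\Delta(R^k_{-a}) \mbox{ and } v\in\mathbb R^{Z_a} \mbox{ with } \|v-u_a\|\le\delta\end{array}\right\}.
\]
This sequence decreases to a limit $R(\delta,g)$. The set $R(0,g)$ is ordinary correlated rationalizability in the perturbed normal form, or equivalently the result of iterated strict dominance (Pearce, 1984).

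\begin{defin}[Robust Rationalizability]
An outcome $z$ belongs to $\Zr(\delta)$ if there is $\varepsilon>0$ such that $z\in\zeta(R(\delta,g))$ whenever $\|g\|\le\varepsilon$. The outcomes in $\Zr(0)$ are \emph{robustly rationalizable}.
\end{defin}

For $B\subseteq S_a$ and $B'\subseteq S_{-a}$, let $\mathcal D_a(B,B')$ be the set of $v\in\mathbb R^{Z_a}$ under which $B$ contains a best reply to every conjecture on $B'$. This set is semi-algebraic, so its boundary is a closed null set. We call the payoffs \emph{generic} if no $u_a$ lies on the boundary of any $\mathcal D_a(B,B')$. The condition restricts each $u_a$ separately. Hence it excludes only a closed null set, both among all payoffs and among tree-independent payoffs.

\begin{theo}\label{robust}
Consider a finite dynamic game with unawareness.
\begin{itemize}
\item[(i)] For $0\le\delta\le\bar\delta$, the set $\Zr(\delta)$ is contained in $\zeta(Y^m)$ for every elimination sequence, and in particular in $Z^*$.
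\item[(ii)] If the game is covered, then $\Zr(\delta)=Z^*$ for $0<\delta\le\bar\delta$.
\item[(iii)] If the game is covered and its payoffs are generic, then $\Zr(0)=Z^*$.
\end{itemize}
\end{theo}

Genericity cannot be dropped from (iii). If a single player is indifferent between two outcomes, a small cost can rule out either one. In generic standard games, strong rationalizability agrees with iterated admissibility (Shimoji, 2004), so (iii) also describes the outcomes of that procedure.

The definition of $\Zr(\delta)$ refers to no order of elimination. Our proof accordingly gives an extension of the order independence theorem of Chen and Micali (2013).

\begin{cor}\label{order}
In a covered game, every complete elimination sequence satisfies $\zeta(Y^m)=Z^*$.
\end{cor}

\section{Exposed Information Sets\label{Exposure}}

\noindent\textbf{Example (Continued) } The game of Section~\ref{Example} has two complete elimination sequences whose only outcomes in $T$ are $z_6$ and $z_1$, respectively. The support of an outcome distribution meets every tree. Parts (i) of Theorems~\ref{stability} and~\ref{robust} therefore prove the following. \hfill$\Box$

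\begin{prop}\label{failure}
There are a two-player perfect-information game form with two trees that differ by one action, and a nonempty open set of tree-independent payoffs, with the following properties. The unique strongly rationalizable outcome in the objective tree differs from the backward induction outcome. No outcome in the objective tree is robustly rationalizable. For small $\delta$, no $\delta$-elaboration has a stable outcome distribution.
\end{prop}

Generic standard games always have a stable outcome distribution (Kohlberg and Mertens, 1986). One hidden action thus suffices to overturn this conclusion. The next result shows that any exposed information set causes a failure of order independence and of robustness. Payoffs here range over all of $\prod_a\mathbb R^{Z_a}$, so they may depend on the tree.

\begin{theo}\label{dichotomy}
For a finite game form with unawareness, the following are equivalent.
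\begin{itemize}
\item[(a)] No information set is exposed.
\item[(b)] For all payoffs, all complete elimination sequences yield the same outcomes.
\item[(c)] For almost all payoffs, $\Zr(0)=Z^*$.
\item[(d)] For almost all payoffs, every tree contains a robustly rationalizable outcome.
\item[(e)] For almost all payoffs, the Nash equilibria of the associated normal form induce finitely many outcome distributions.
\end{itemize}
\end{theo}

For standard games, (b) is due to Chen and Micali (2013) and (e) to Kreps and Wilson (1982). With tree-dependent payoffs, these two results and the normal-form characterization of forward induction hold for exactly the same game forms.

\appendix

\section{Properties of Information Sets\label{properties}}

Information sets of different players count as different. For every node $n$ and active player $i$, with $h=\pi_i(n)$, we assume the following.

\begin{itemize}
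\item[P1] The set $h$ is a nonempty set of nodes of $i$ in a single tree $T_h$, which is a subtree of the tree containing $n$. If the two trees coincide, then $n\in h$. If $n'\in h$, then $\pi_i(n')=h$.
\item[P2] Player $i$ has the actions $A_h$ at each node of $h$, and these actions are available at $n$.
\item[P3] If $n\in h$, then $n'\in\pi_i(n')$ for every later node $n'$ of $i$ in the same tree.
\item[P4] The sequence of pairs of $i$'s information sets and actions on the path to $n$ depends only on $h$. This is the record $E(h)$.
\item[P5] If $h$ occurs under some profile, then some profile reaches $h$.
\end{itemize}

P1--P3 are part of the model of Heifetz, Meier, and Schipper (2013). P4 is perfect recall in the form given by Foo and Schipper (2026, Remark 2). Without P5 the player could hold no belief consistent with $h$. All five hold in standard games with perfect recall.

For $h,h'\in H_a$, write $h\le h'$ if $h=h'$ or $h$ appears in $E(h')$. By P4 this is a partial order in which the predecessors of any element form a chain. For $s,t\in S_a$, let $s/t^h$ agree with $t$ at all $h'\ge h$ and with $s$ elsewhere. We use two consequences of P4.

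\begin{itemize}
\item[R1] If $h\in H_a$ occurs under $(s,r)$, then $s$ allows $h$. Moreover, $(s,r)$ reaches $h$ if and only if $s\in S_a(h)$ and $r\in S_{-a}(h)$.
\item[R2] If $s,t\in S_a(h)$, then $\zeta_a(s/t^h,r)$ equals $\zeta_a(t,r)$ for $r\in S_{-a}(h)$, and equals $\zeta_a(s,r)$ otherwise.
\end{itemize}

R1 holds because the moves of $a$ on the way to $h$ are exactly those listed in $E(h)$. R2 holds because a path in $T_a$ meets an information set $h'\ge h$ only if it meets $h$, and from then on all of $a$'s information sets on it are of this kind.

\section{Proofs}

\subsection*{Preliminaries}

A \emph{$\delta$-reduction} is a sequence of nonempty product sets $S=Y^0\supseteq\dots\supseteq Y^m$ with the following property. For all $k<m$, agents $a$, payoffs $v$ with $\|v-u_a\|\le\delta$, and $\mu\in\Delta(Y^k_{-a})$, the set $Y_a^{k+1}$ contains a maximizer of $v(\cdot,\mu)$ over $S_a$. For $s\in S_a$, let $\ell(s)$ be the largest $k\le m$ with $s\in Y_a^k$.

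\begin{lem}\label{margin}
There is $\bar\delta>0$ such that every elimination sequence has the following properties.
\begin{itemize}
\item[(i)] If $s\in Y_a^k\setminus Y_a^{k+1}$ and $\|v-u_a\|\le\bar\delta$, then under $v$ some element of $\Delta(S_a)$ weakly dominates $s$ on $Y_{-a}^k$.
\item[(ii)] The sequence is a $\bar\delta$-reduction. In particular, its sets are nonempty.
\end{itemize}
\end{lem}

\noindent\textbf{Proof.} For each of the finitely many pairs $(Y,s)$ with $s$ conditionally strictly dominated in $Y$, fix $h$ and $\sigma$ as in Definition~\ref{CSD}. Choose $\bar\delta$ so that all the strict inequalities persist when payoffs change by at most $\bar\delta$. By R2, the image of $\sigma$ under $t\mapsto s/t^h$ is strictly better than $s$ on the nonempty set $Y_{-a}(h)$ and equally good on the rest of $Y_{-a}$. This proves (i).

For (ii), suppose inductively that $Y^0,\dots,Y^k$ are nonempty, and fix $v$ and $\mu\in\Delta(Y^k_{-a})$. Let $\nu_j$ be uniform on $Y^j_{-a}$, and consider the measure
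\[
\mu_\varepsilon=\mu+\sum_{j=0}^k\varepsilon^{k+1-j}\nu_j .
\]
Let $\ell(s)=j\le k$. The gain of the dominating mixture in (i) over $s$ is nonnegative against $\mu,\nu_{j+1},\dots,\nu_k$ and positive against $\nu_j$. The remaining terms are $O(\varepsilon^{k+2-j})$. Hence, for small $\varepsilon$, all maximizers against $\mu_\varepsilon$ lie in $Y_a^{k+1}$. One strategy is a maximizer along a sequence $\varepsilon\to0$, and it is a maximizer against $\mu$. \hfill$\Box$

\begin{lem}\label{bonus}
Given a $\delta$-reduction and $\varepsilon>0$, define $g^\varepsilon_a(s)=\varepsilon\ell(s_a)$ for $s\in S$. If $\|v-u_a\|\le\delta$, then every best reply under $v+g_a^\varepsilon$ to a conjecture on $Y^k_{-a}$ lies in $Y_a^{\min\{k+1,m\}}$. Consequently, $R(\delta,g^\varepsilon)\subseteq Y^m$ and $\Zr(\delta)\subseteq\zeta(Y^m)$.
\end{lem}

\noindent\textbf{Proof.} For $k<m$, some best reply under $v$ lies in $Y_a^{k+1}$. Its bonus strictly exceeds that of every strategy outside $Y_a^{k+1}$. The case $k=m$ follows from the case $k=m-1$, or is trivial if $m=0$. Induction gives $R^k\subseteq Y^k$ for $k\le m$. The last claim holds because $\varepsilon$ is arbitrary. \hfill$\Box$

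\subsection*{Proof of Lemma~\ref{agents}}

A \emph{branch} consists of a minimal element of some $H_a$ and its successors in $H_a$. The branches of $i$'s agents partition $H_i$. By P3, once a path in $T_a$ meets a branch of $H_a$, all further moves of the player on that path belong to the branch.

Call two strategies of player $i$ \emph{equivalent} if they allow the same information sets and agree on them. Equivalent strategies generate the same paths against all opponents. A branch is \emph{open} for $s_i$ if $s_i$ allows its minimal element. Changing $s_i$ on branches that are not open gives an equivalent strategy.

Extend the sequence in the lemma by $Y^k=Y^m$ for $k>m$, and let $Y_i^k$ be the product of the sets $Y_a^k$ over $i$'s agents. Whether an agent's strategy is dominated at $h$ depends only on its component on the branch of $h$. Hence each $Y_i^k$ is a product over branches, and the factors are nonempty by Lemma~\ref{margin}. We show by induction that $S_i^k$ consists of the strategies equivalent to a member of $Y_i^k$. This is clear for $k=0$, and it implies the lemma.

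Assume it for $k$, and let $s_i\in Y_i^k$ allow $h\in H_a$. Given that $h$ is reached, the payoff in $T_h$ depends only on the other players' strategies and on $i$'s component on the branch of $h$. Combining any element of $Y_a^k(h)$ with the remaining components of $s_i$ gives an element of $S_i^k(h)$. Conversely, every element of $S_i^k(h)$ is equivalent to a strategy whose $a$-component is in $Y_a^k(h)$. Using the remaining components of $s_i$ again, we see that $Y_{-a}^k(h)$ projects onto $Y_{-i}^k(h)$, which equals $S_{-i}^k(h)$ up to equivalence. Thus $s_i$ is dominated at $h$ in $S^k$ if and only if its $a$-component is dominated at $h$ in $Y^k$.

It follows that $s_i\in Y_i^k$ belongs to $S_i^{k+1}$ if and only if its components on open branches survive the round. In that case, replacing its other components by surviving ones gives an equivalent member of $Y_i^{k+1}$. Since dominance for players is invariant under equivalence, the claim holds for $k+1$. \hfill$\Box$

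\subsection*{Proof of Theorem~\ref{stability}}

Part (ii) rests on two lemmas and an index computation. For $s\in S_a$, let $Z_a(s)$ be the set of $z\in Z_a$ such that all moves of $a$ on the path to $z$ agree with $s$. Let $\mathbf 1_s\in\mathbb R^{Z_a}$ be its indicator. Note that $\zeta_a(t,r)\in Z_a(s)$ if and only if $\zeta_a(t,r)=\zeta_a(s,r)$.

Given a product set $Y$ and $s\in Y_a$, let $H(s)$ consist of the $h\in H_a$ reached by $(s,r)$ for some $r\in Y_{-a}$. Let
\[
K_s=\{t\in S_a: t(h)=s(h)\mbox{ for all }h\in H(s)\}.
\]
The set $H(s)$ contains all predecessors in $H_a$ of its elements.

\begin{lem}\label{strict}
Let $Y$ be the last set of a complete elimination sequence, $s\in Y_a$, and $\gamma>0$. There is a conjecture with support $Y_{-a}$ against which, under $u_a+2\gamma\mathbf 1_s$, the strategy $s$ is strictly better than every $t\in Y_a\setminus K_s$.
\end{lem}

\noindent\textbf{Proof.} Suppose that under $u_a+\gamma\mathbf 1_s$ some $\sigma\in\Delta(Y_a)$ weakly dominates $s$ on $Y_{-a}$. Then
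\begin{equation}\label{gain}
u_a(\sigma,r)-u_a(s,r)\ge\gamma\,\sigma\{t:\zeta_a(t,r)\notin Z_a(s)\}\quad\mbox{for all }r\in Y_{-a}.
\end{equation}
Strategies in $K_s$ give the same payoffs as $s$ on $Y_{-a}$, so $\sigma(K_s)<1$. Choose a minimal $h\in H(s)$ at which some strategy in the support of $\sigma$ differs from $s$. By minimality, $\sigma\in\Delta(Y_a(h))$. By R1, the right side of (\ref{gain}) is positive on the nonempty set $Y_{-a}(h)$. So $s$ is conditionally strictly dominated in $Y$, a contradiction.

A strategy that is not weakly dominated is a best reply to a full-support conjecture (Pearce, 1984, Lemma 4). Hence $s$ maximizes $u_a+\gamma\mathbf 1_s$ over $Y_a$ against some $\mu$ with support $Y_{-a}$. A strategy $t\notin K_s$ allows a minimal $h\in H(s)$ at which it differs from $s$. Against $\mu$ it therefore leads outside $Z_a(s)$ with positive probability. Adding $\gamma\mathbf 1_s$ once more makes the comparison strict. \hfill$\Box$

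\bigskip

Fix the types and beliefs of an elaboration. At $x\in X$, call $h\in H_a$ \emph{live} for $\theta\in\Theta_a$ if it has at least two actions and is reached with positive probability under $x_\theta\otimes\mu_\theta(x)$. Call $x$ \emph{regular} if, for all $a$ and $\theta\in\Theta_a$, every $h\in H_a$ with at least two actions that occurs with positive probability under $x_\theta\otimes\mu_\theta(x)$ is live for $\theta$. If no information set is exposed, all profiles are regular.

\begin{lem}\label{finite}
For almost all $v=(v_\theta)$, the regular equilibria induce finitely many outcome distributions.
\end{lem}

\noindent\textbf{Proof.} Let $x$ be regular. For $h$ live for $\theta$, let $\beta_\theta(h,c)$ be the probability under $x_\theta$ of choosing $c$ at $h$, conditional on allowing $h$. Put $\beta_\theta(h,c)=1$ if $A_h=\{c\}$, and $\beta_\theta(h,c)=0$ in all other cases. We claim that for all $\omega$ and $z\in Z$,
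\begin{equation}\label{product}
Q_\omega(z)=\prod_a\ \prod_{(h,c)}\beta_{\omega_a}(h,c),
\end{equation}
where $(h,c)$ runs over the moves of $a$ on the path to $z$. If the left side is positive, regularity and full support imply that all information sets on the path with at least two actions are live for the relevant types. Then (\ref{product}) is the chain rule, by P4. If the left side is zero, some agent has a first move on the path with conditional probability zero. The corresponding factor vanishes whether or not the information set is live.

The \emph{pattern} of $x$ is the set $P$ of triples $(\theta,h,c)$ with $h$ live for $\theta$ and $\beta_\theta(h,c)>0$. There are finitely many patterns, so we may fix one that arises from a regular profile. The arrays $\beta$ with this pattern lie in a product $M$ of open simplices, one for each live pair $(\theta,h)$. Define $Q$ on all of $M$ by (\ref{product}).

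Let $Z_a(h,c)$ be the set of terminal nodes of $T_a$ that follow the choice of $c$ at $h$. For $(\theta,h,c)\in P$, let $W_{\theta,h,c}(\beta,v)$ be the average of $v_\theta(z)$ over $z\in Z_a(h,c)$ with weights
\[
\sum_{\omega\in\Theta_{-a}}p_\theta(\omega)\,Q_{(\theta,\omega)}(z).
\]
The total weight is positive at the given profile by R1, and hence throughout $M$. For each live pair fix an action $c_0$ with $(\theta,h,c_0)\in P$. Let $\Phi(\beta,v)$ have the components $W_{\theta,h,c}-W_{\theta,h,c_0}$ for $(\theta,h,c)\in P$ with $c\ne c_0$. There are $\dim M$ components.

An equilibrium with pattern $P$ that is regular satisfies $\Phi=0$. Indeed, by R2, a best reply of $\theta$ that allows $h$ maximizes over $S_a(h)$ the expected payoff conditional on $S_{-a}(h)$. By R1, each $W_{\theta,h,c}$ is an average of such conditional payoffs of best replies, so it equals that maximum.

The map $\Phi$ is smooth, and it is linear in $v$. Add the indicator of $Z_a(h,c)$ to $v_\theta$, where $(\theta,h,c)\in P$ and $c\neq c_0$. This raises component $(\theta,h,c)$ by one and leaves the other components at $(\theta,h)$ unchanged. If $h'\not\le h$, the terminal nodes following $h'$ lie all inside or all outside $Z_a(h,c)$, so the components at $(\theta,h')$ are unchanged. So are those of other types. These directions give a triangular matrix with unit diagonal, and hence $\Phi$ is a submersion.

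By the parametric transversality theorem, zero is a regular value of $\Phi(\cdot,v)$ for almost all $v$. The zero set is then discrete and semi-algebraic, hence finite. By (\ref{product}), it gives finitely many outcome distributions. \hfill$\Box$

\bigskip

We use the fixed point index for upper hemicontinuous correspondences with nonempty compact convex values in $X$ (see McLennan, 2018). It assigns an integer to such a correspondence and a relatively open set $O\subseteq X$ with no fixed point on its relative boundary. It has the following properties.
\begin{itemize}
\item[F1] A constant map with value in $O$ has index one.
\item[F2] The index is unchanged if $O$ is replaced by an open subset containing the same fixed points. It is zero if there are none.
\item[F3] The index is constant along a homotopy with no fixed point on the boundary of $O$.
\end{itemize}
The index of a game on $O$ is that of its best-reply correspondence. If a game has no equilibrium on the boundary of $O$, neither do nearby games, and by F3 they have the same index.

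\begin{prop}\label{index}
Let $Y$ be the last set of a complete elimination sequence, and suppose that every exposed information set is reached by a profile in $Y$. Let $0<\delta\le\bar\delta$. There are types, beliefs, and a nonempty open set $\mathcal V$ of payoffs of $\delta$-elaborations such that, for almost all $v\in\mathcal V$, there is an essential outcome distribution with support $\zeta(Y)$. The equilibria inducing it form a union of components with total index $+1$. Moreover, $\zeta(Y)\subseteq\Zr(\delta)$.
\end{prop}

\noindent\textbf{Proof.} \emph{Step 1: The elaboration.} Let $\Theta_a=Y_a$. For $\theta\in Y_a$, let $p_\theta$ be the conjecture from Lemma~\ref{strict} with $\gamma=\delta/4$. Let $\mathcal V$ be an open neighborhood of the payoffs $v_\theta=u_a+\frac\delta2\mathbf 1_\theta$ on which $\|v_\theta-u_a\|\le\delta$ and
\begin{equation}\label{strictreply}
v_\theta(\theta,p_\theta)>v_\theta(t,p_\theta)\quad\mbox{for all }a,\ \theta\in Y_a,\mbox{ and }t\in Y_a\setminus K_\theta .
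\end{equation}
Fix $v\in\mathcal V$ satisfying the conclusion of Lemma~\ref{finite}, and call the elaboration $G$. Let $x^*$ be the profile in which each type $\theta$ plays the strategy $\theta$. Then $Q^*=Q(x^*)$ has support $\zeta(Y)$. For $0<\eta<1$, put
\[
K=\{x: x_\theta(K_\theta)=1\mbox{ for all }\theta\},\qquad O_\eta=\{x: x_\theta(K_\theta)>1-\eta\mbox{ for all }\theta\}.
\]

\medskip
\noindent\emph{Step 2: If $\omega\in Y$ and $t_a\in K_{\omega_a}$ for all $a$, then $t$ and $\omega$ generate the same paths.} Let $h\in H_a$ have at least two actions and occur under $\omega$. If $\omega$ reaches $h$, then $h\in H(\omega_a)$. Otherwise $h$ is exposed, so some $r\in Y$ reaches it. By R1, $(\omega_a,r_{-a})$ reaches $h$, and again $h\in H(\omega_a)$. Hence $t$ agrees with $\omega$ at all nodes on the paths of $\omega$.

It follows that $Q(x)=Q^*$ on $K$. Conversely, suppose $x_\theta(t)>0$ for some $t\notin K_\theta$. Then $t$ differs from $\theta$ at an information set reached by some $\omega=(\theta,r)\in Y$, and so $Q_\omega(\zeta_a(\omega))<1$. Thus
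\begin{equation}\label{fiber}
K=\{x:Q(x)=Q^*\}.
\end{equation}

\medskip
\noindent\emph{Step 3: Every $x$ in the closure $\overline O_\eta$ is regular.} Let $h\in H_a$ have at least two actions and occur under a profile $s$ that has positive probability under $x_\theta\otimes\mu_\theta(x)$. If $s$ reaches $h$, we are done. Otherwise some $r\in Y$ reaches $h$. For $b\neq a$, choose $t_b\in K_{r_b}$ with $x_{r_b}(t_b)>0$. By Step 2, $(r_a,t_{-a})$ reaches $h$. By R1, so does $(s_a,t_{-a})$. This profile has positive probability because $p_\theta(r_{-a})>0$.

\medskip
\noindent\emph{Step 4: Isolation.} By Step 3 and Lemma~\ref{finite}, the equilibria of $G$ in $\overline O_{1/2}$ induce finitely many outcome distributions. As $\eta\to0$, the compact sets $\overline O_\eta$ shrink to $K$. So for small $\eta$ all equilibria in $\overline O_\eta$ induce $Q^*$, and by (\ref{fiber}) they lie in $K$. In particular, there is no equilibrium on the boundary of $O_\eta$, and the equilibria inducing $Q^*$ form a union of components.

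For $x\in K$ and $\theta,t\in Y_a$, Step 2 applied to the profiles $(t,r)\in Y$ gives $v_\theta(t,\mu_\theta(x))=v_\theta(t,p_\theta)$. By (\ref{strictreply}) and continuity, for small $\eta$ we also have
\begin{equation}\label{near}
v_\theta(\theta,\mu_\theta(x))>v_\theta(t,\mu_\theta(x))\quad\mbox{for all }x\in\overline O_\eta\mbox{ and }t\in Y_a\setminus K_\theta .
\end{equation}
Fix any $\eta$ small enough for both conclusions.

\medskip
\noindent\emph{Step 5: The index of $G$ on $O_\eta$ is one.} By Lemma~\ref{margin}, the elimination sequence is a $\delta$-reduction. Let $G^\varepsilon$ be $G$ with the bonus of Lemma~\ref{bonus} added to the payoff of every type. Choose $\varepsilon>0$ so small that $G^\varepsilon$ and $G$ have the same index on $O_\eta$. Define the compact convex set
\[
F=\prod_a\prod_{\theta\in\Theta_a}\Delta(K_\theta\cap Y_a).
\]
It satisfies $x^*\in F\subseteq K$.

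By Lemma~\ref{bonus} and induction on $k$, every equilibrium of $G^\varepsilon$ uses only strategies from $Y$. These all receive the same bonus. Hence, by (\ref{near}), every equilibrium of $G^\varepsilon$ in $\overline O_\eta$ lies in $F$.

At any $x\in F$, Lemma~\ref{bonus} and (\ref{near}) show that all pure best replies of $\theta$ in $G^\varepsilon$ lie in $K_\theta\cap Y_a$. Strictly inferior replies remain so nearby. Hence there is a relatively open $O'$ with $F\subseteq O'\subseteq O_\eta$ on whose closure the best-reply correspondence $BR$ of $G^\varepsilon$ takes values in $F$. The homotopy
\[
(\lambda,x)\mapsto(1-\lambda)BR(x)+\lambda x^*,\qquad \lambda\in[0,1],
\]
takes values in $F$, so it has no fixed point on the boundary of $O'$. By F3 and F1, the index of $G^\varepsilon$ on $O'$ is one. By F2, so is its index on $O_\eta$.

\medskip
\noindent\emph{Step 6: Conclusion.} For every small $\eta$, all games close enough to $G$ have index one on $O_\eta$ and hence an equilibrium there. So $Q^*$ is essential.

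Finally, let $g$ be a small perturbation of the associated normal form, and add $g_a(x_\theta,\mu_\theta(x))$ to the payoff of each $\theta\in\Theta_a$. The resulting game has an equilibrium $x\in O_\eta$. Let $B_a$ be the set of strategies used in $x$ by some type of $a$. Each of them is a best reply, under some $v_\theta+g_a$, to a conjecture on $B_{-a}$. By induction, $\prod_aB_a\subseteq R(\delta,g)$. Since $B_a$ meets $K_\theta$ for every $\theta\in Y_a$, Step 2 gives $\zeta(Y)\subseteq\zeta(R(\delta,g))$. \hfill$\Box$

\bigskip

Whether a profile in $Y$ reaches a given information set depends only on $\zeta(Y)$. So in a covered game, the sequence of Lemma~\ref{agents} satisfies the hypothesis of Proposition~\ref{index}. This proves part (ii) of the theorem.

For part (i), fix an elimination sequence and a $\delta$-elaboration. Let $N\ge2$ be at least the number of agents. For small $\varepsilon>0$, put $\tau_k=\varepsilon^{N^{m-k}}$, so that $\tau_{k-1}=\tau_k^N$. Consider the $\varepsilon$-tremble with $\tau_\theta(s)=\tau_{\ell(s)}$, and let $x$ be any of its equilibria. We show by induction on $k<m$ that, for small $\varepsilon$, every strategy $s$ with $\ell(s)=k$ receives exactly its minimal probability.

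Under any conjecture $\mu_\theta(x)$, each element of $Y_{-a}^k$ has probability at least $\tau_k^{N-1}$. The complement of $Y^k_{-a}$ is empty if $k=0$. Otherwise it has probability $O(\tau_{k-1})=O(\tau_k^N)$ by the induction hypothesis. The mixture in Lemma~\ref{margin}(i) therefore gains at least $\kappa\tau_k^{N-1}-\kappa'\tau_k^N$ over $s$, for constants $\kappa,\kappa'>0$ that do not depend on $\varepsilon$ or $x$. This is positive for small $\varepsilon$. So $s$ is not a best reply and receives its minimal probability.

Thus, in all equilibria of these trembles, the probability of outcomes outside $\zeta(Y^m)$ tends to zero with $\varepsilon$. A stable outcome distribution must give them probability zero. Lemma~\ref{agents} yields the statement about $Z^*$. \hfill$\Box$

\subsection*{Proof of Theorem~\ref{robust}}

Part (i) follows from Lemmas~\ref{agents}, \ref{margin}, and~\ref{bonus}. Part (ii) follows from (i), Lemma~\ref{agents}, and Proposition~\ref{index}.

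For (iii), suppose that $z\in Z^*\setminus\Zr(0)$. Then there are perturbations $g^n\to0$ with $z\notin\zeta(R(0,g^n))$. The sequences $(R^k)$ defining $R(0,g^n)$ become constant after at most $m=\sum_a|S_a|$ rounds. Passing to a subsequence, we may assume that they all equal one sequence $Y^0\supseteq\dots\supseteq Y^m$.

For $k<m$ and $\mu\in\Delta(Y^k_{-a})$, some element of $Y_a^{k+1}$ is a best reply under $u_a+g^n_a$ for infinitely many $n$, and hence under $u_a$. Thus $u_a\in\mathcal D_a(Y_a^{k+1},Y_{-a}^k)$. By genericity, $u_a$ lies in the interior of this set. So the sequence is a $\delta$-reduction for some $\delta\in(0,\bar\delta]$. Part (ii) and Lemma~\ref{bonus} now give $z\in\Zr(\delta)\subseteq\zeta(Y^m)$, a contradiction. \hfill$\Box$

\subsection*{Proof of Corollary~\ref{order}}

Theorem~\ref{robust} gives $Z^*=\Zr(\bar\delta)\subseteq\zeta(Y^m)$. Since the game is covered, every exposed information set is therefore reached by a profile in $Y^m$. Proposition~\ref{index} applies to $Y^m$ and gives $\zeta(Y^m)\subseteq\Zr(\bar\delta)$. \hfill$\Box$

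\subsection*{Proof of Theorem~\ref{dichotomy}}

Under (a), the game is covered for all payoffs and all profiles are regular. Corollary~\ref{order} gives (b), and Theorem~\ref{robust} gives (c). Lemma~\ref{finite}, with one type per agent, gives (e). Also, (c) implies (d), because $Z^*$ meets every tree. It remains to show that (b), (d), and (e) fail if (a) fails.

Let $h\in H_a$ have at least two actions and occur, on the path in some tree $T$, under a profile $s$ that does not reach it. Obtain $s'$ from $s$ by changing the action at $h$. Then
\[
\zeta_a(s')=\zeta_a(s)\qquad\mbox{and}\qquad\zeta^T(s')\ne\zeta^T(s).
\]
Take any payoffs with $\|u_b-\mathbf 1_{s_b}\|<1/2$ for all agents $b$. Against any $r\in S_{-b}$, a strategy of $b$ either leads to the same node of $Z_b$ as $s_b$ or gives strictly less. So $s_b$ is a best reply to every conjecture, and $s'_a$ is a best reply to $s_{-a}$.

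\emph{Failure of (e).} Every mixture of $s_a$ and $s_a'$ forms an equilibrium together with $s_{-a}$. These equilibria induce a continuum of distributions on $Z^T$, for an open set of payoffs.

\emph{Failure of (d).} Both $S\supseteq\{s\}$ and $S\supseteq S_a\times\{s_{-a}\}\supseteq\{s'\}$ are $0$-reductions. By Lemma~\ref{bonus}, a robustly rationalizable outcome in $T$ would equal both $\zeta^T(s)$ and $\zeta^T(s')$. So there is none, for an open set of payoffs.

\emph{Failure of (b).} Let $u_b=\mathbf 1_{s_b}$ for all $b$. Let $B_b$ consist of the strategies that agree with $s_b$ at every $h'\in H_b$ that $s_b$ allows and for which $S_{-b}(h')\neq\emptyset$. A strategy outside $B_b$ is conditionally strictly dominated in $S$ by $s_b$, at a minimal such $h'$ where the two differ. By R1 and P5, every information set that occurs under $s$ is of this kind. Hence all profiles in $B=\prod_bB_b$ generate the same paths as $s$. Any completion of the elimination sequence $S\supseteq B$ therefore has $\zeta^T(s)$ as its only outcome in $T$.

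Now start instead with $S\supseteq S_a\times B_{-a}$. No profile $(s_a,r)$ with $r\in B_{-a}$ reaches $h$, so $s_a'$ earns the maximal payoff one against all of $B_{-a}$. Each $s_b$ earns the maximal payoff against everything. Hence $s'$ survives in every completion of this sequence, and $\zeta^T(s')$ is among its outcomes. \hfill$\Box$

\begin{thebibliography}{99}

\bibitem{B97} Battigalli, P. (1997). On rationalizability in extensive games, \emph{Journal of Economic Theory} 74, 40--61.

\bibitem{BC26} Battigalli, P. and E. Catonini (2026). Monotonicity and robust implementation under forward-induction reasoning, \emph{Econometrica} 94, 505--536.

\bibitem{BS02} Battigalli, P. and M. Siniscalchi (2002). Strong belief and forward induction reasoning, \emph{Journal of Economic Theory} 106, 356--391.

\bibitem{BS03} Battigalli, P. and M. Siniscalchi (2003). Rationalization and incomplete information, \emph{Advances in Theoretical Economics} 3, Article 3.

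\bibitem{BD87} Brandenburger, A. and E. Dekel (1987). Rationalizability and correlated equilibria, \emph{Econometrica} 55, 1391--1402.

\bibitem{C19} Catonini, E. (2019). Rationalizability and epistemic priority orderings, \emph{Games and Economic Behavior} 114, 101--117.

\bibitem{CM13} Chen, J. and S. Micali (2013). The order independence of iterated dominance in extensive games, \emph{Theoretical Economics} 8, 125--163.

\bibitem{DF90} Dekel, E. and D. Fudenberg (1990). Rational behavior with payoff uncertainty, \emph{Journal of Economic Theory} 52, 243--267.

\bibitem{DR03} Demichelis, S. and K. Ritzberger (2003). From evolutionary to strategic stability, \emph{Journal of Economic Theory} 113, 51--75.

\bibitem{FS26} Foo, K.V. and B.C. Schipper (2026). Kuhn's theorem for games of the extensive form with unawareness, arXiv:2503.03788.

\bibitem{GW01} Govindan, S. and R. Wilson (2001). Direct proofs of generic finiteness of Nash equilibrium outcomes, \emph{Econometrica} 69, 765--769.

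\bibitem{HR14} Halpern, J.Y. and L.C. R\^ego (2014). Extensive games with possibly unaware players, \emph{Mathematical Social Sciences} 70, 42--58.

\bibitem{HMS13} Heifetz, A., M. Meier, and B.C. Schipper (2013). Dynamic unawareness and rationalizable behavior, \emph{Games and Economic Behavior} 81, 50--68.

\bibitem{KM86} Kohlberg, E. and J.-F. Mertens (1986). On the strategic stability of equilibria, \emph{Econometrica} 54, 1003--1037.

\bibitem{KW82} Kreps, D. and R. Wilson (1982). Sequential equilibria, \emph{Econometrica} 50, 863--894.

\bibitem{MS97} Marx, L. and J. Swinkels (1997). Order independence for iterated weak dominance, \emph{Games and Economic Behavior} 18, 219--245.

\bibitem{M18} McLennan, A. (2018). \emph{Advanced Fixed Point Theory for Economics}, Springer.

\bibitem{M89} Mertens, J.-F. (1989). Stable equilibria: A reformulation, Part I, \emph{Mathematics of Operations Research} 14, 575--625.

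\bibitem{P84} Pearce, D. (1984). Rationalizable strategic behavior and the problem of perfection, \emph{Econometrica} 52, 1029--1050.

\bibitem{P15} Penta, A. (2015). Robust dynamic implementation, \emph{Journal of Economic Theory} 160, 280--316.

\bibitem{PZ21} Piermont, E. and P. Zuazo-Garin (2021). Heterogeneously perceived incentives in dynamic environments: Rationalization, robustness and unique selections, arXiv:2105.06772.

\bibitem{R92} Reny, P. (1992). Backward induction, normal form perfection and explicable equilibria, \emph{Econometrica} 60, 627--649.

\bibitem{R94} Ritzberger, K. (1994). The theory of normal form games from the differentiable viewpoint, \emph{International Journal of Game Theory} 23, 207--236.

\bibitem{S26} Schipper, B.C. (2026). Conditional dominance in games with unawareness, arXiv:2304.13901, version of April 28, 2026 (2023 version with M. Meier).

\bibitem{S04} Shimoji, M. (2004). On the equivalence of weak dominance and sequential best response, \emph{Games and Economic Behavior} 48, 385--402.

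\bibitem{SW98} Shimoji, M. and J. Watson (1998). Conditional dominance, rationalizability, and game forms, \emph{Journal of Economic Theory} 83, 161--195.

\bibitem{WJ62} Wu, W.-T. and J.-H. Jiang (1962). Essential equilibrium points of $n$-person non-cooperative games, \emph{Scientia Sinica} 11, 1307--1322.

\end{thebibliography}

\end{document}
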